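# The number of Nash equilibria of coordination games with Gaussian thresholds on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary coordination games with random thresholds can have many pure Nash equilibria, and their number has mostly been estimated on complete and random graphs by non-rigorous methods. We ask which feature of an arbitrary network determines this number. For independent Gaussian thresholds with any common mean and positive variance, the answer is the sum $R$ over the edges of the inverse product of the two degrees. On every graph with $N$ nodes, none isolated, the expected logarithm of the number of equilibria lies between constant multiples of $R$ and $R\ln(N/R)$. Bounds of the same order hold except with probability exponentially small in $R$. On regular graphs the logarithmic factor can be dropped exactly when the mean-field equation has a single solution, with slope less than one. Finally, for strong disorder and regular graphs of large degree with few short cycles, we compute the first correction to the predicted value of the entropy. The correction is positive, so a replica formula for the metastable states of the random-field Ising model is not exact.

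## I. Introduction

Threshold games describe the adoption of conventions and technologies on social networks: an agent takes an action when a large enough share of her neighbours does [1,2]. Such games often have several equilibria, and their number measures how much of the outcome is left to history. Dall'Asta [3] studied this number for Gaussian thresholds by the cavity method on random graphs, and observed that it changes with the density and the degree distribution of the network. That analysis suggests a question which lies beyond tree-like approximations. Given an arbitrary network, which of its features determines how many equilibria there are?

The closest earlier answers concern special ensembles. On the complete graph, the mean number of equilibria stays bounded except at critical values of the parameters [3,4]. For random graphs of mean degree $K$, Lucas and Lee [5] counted the pairs of neighbours that can change action together. They estimated the number of equilibria as $2^{Na^2/2K}$, where $a$ is the slope of the mean-field response, and this argument is taken up in Appendix D of [3]. Rosinberg, Tarjus and Pérez-Reche [6] obtained the same exponent from a replica calculation, as the full term of order $1/K$, for the equivalent random-field Ising model on random regular graphs. Neither argument is a proof.

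Results for other networks address different quantities. Pęski [7] locates the average action in equilibrium when all degrees are large, by grouping profiles with similar local fields, but does not count equilibria. Aracena, Richard and Salinas [8] bound the largest number of fixed points of a monotone Boolean network. On undirected graphs their bounds are exponential in the matching number, so they do not detect a decay with the degree. Marcus, Turner, Bunin and Derrida [9] treat sparse random directed graphs, where reciprocal links are rare and the first two moments of the count stay finite away from transitions.

We prove that, for Gaussian thresholds, one index of the graph determines the entropy of equilibria up to a logarithmic factor, with no assumption on degrees, loops or the strength of the disorder. We then find exactly when that factor is needed on regular graphs. We also show that the exponent of [5,6] is correct to leading order at strong disorder but fails at order $a^4$.

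Section II defines the model. Section III proves the bounds for general networks, Section IV treats regular graphs, and Section V discusses the results. Two longer derivations are given in the appendices.

## II. The coordination model and its extremal equilibria

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes, none isolated. Agent $i$ has neighbourhood $\partial i$, degree $k_i$, threshold $\theta_i$ and action $x_i\in\{0,1\}$. As in [3], her utility is $\theta_ik_i(1-x_i)+x_i\sum_{j\in\partial i}x_j$. The thresholds are independent Gaussians with mean $\mu$ and standard deviation $\sigma>0$. We write $F$ for their distribution function and $f$ for their density. Ties have probability zero, so the pure Nash equilibria are the solutions of

$$x_i=\mathbb 1[\theta_i\le h_i(x)],\qquad h_i(x)=\frac1{k_i}\sum_{j\in\partial i}x_j .$$

Their number is denoted by $\mathcal N$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mu,\sigma$ and may change from line to line.

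The relevant index is

$$R=\sum_{\{i,j\}\in\mathcal E}\frac1{k_ik_j}=\frac12\sum_i r_i,\qquad r_i=\sum_{j\in\partial i}\frac1{k_ik_j}\le1 .$$

It is the general Randić index with exponent $-1$ [10], and $r_i$ is the probability that a random walk returns to $i$ in two steps. We always have $R\le N/2$, and $R=N/2K$ on a $K$-regular graph.

For $Y\subseteq\mathcal V$, let $m^Y$ be the profile reached by best response from $\vec0$ when the agents in $Y$ are held at 0. Let $M^Y$ be the profile reached from $\vec1$ when they are held at 1. By monotonicity, these profiles do not depend on the order of the moves, and $m^Y\le M^Y$. They involve only the thresholds outside $Y$. The profiles $m=m^\emptyset$ and $M=M^\emptyset$ are the minimal and maximal equilibria, so $\mathcal N\ge1$.

Postponing the moves of a set $Z$ disjoint from $Y$, as in [3,11], gives

$$m^Y\text{ vanishes on }Z\iff \theta_i>h_i(m^{Y\cup Z})\ \text{ for all } i\in Z, \tag{1}$$

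and in that case $m^Y=m^{Y\cup Z}$. The symmetric statement holds for $M^Y$.

## III. The entropy of equilibria on general networks

Put

$$\ell=\min_{[0,1]}f,\qquad \Lambda=\max_{[0,1]}\frac f{1-F},\qquad \eta=1-F(1),\qquad c_0=\frac{\ell^2\eta^2e^{-\Lambda}}{256}.$$

**Theorem 1.** *For every $\mu$, every $\sigma>0$ and every graph without isolated nodes,*

$$\mathbb E[\mathcal N^{-1}]\le e^{-c_0R},\qquad \mathbb E[\mathcal N]\le e^{\Delta},\qquad\text{where }\ \Delta=\frac R{4\sigma^2}\ln\Big(2+\frac{8\sigma^2N}R\Big).$$

Jensen's inequality gives

$$c_0R\le\mathbb E\ln\mathcal N\le\Delta\le CR\ln(N/R).$$

By Markov's inequality, $c_0R/2\le\ln\mathcal N\le2\Delta$ with probability at least $1-2e^{-c_0R/2}$.

Fix $\mu$ and $\sigma$ and consider a sequence of networks. The theorem has three consequences.

- If $R\to\infty$, the number of equilibria tends to infinity in probability. If $R$ is bounded, as on graphs whose minimum degree is proportional to $N$, its mean is at most polynomial in $N$.
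- The entropy per agent $N^{-1}\mathbb E\ln\mathcal N$ is bounded away from zero if and only if, for some fixed $k$, at least a constant times $N$ edges join two nodes of degree at most $k$. Indeed, if there are $e_k$ such edges, then $e_k/k^2\le R\le e_k+N/k$.
- The degree distribution does not determine the entropy. A union of $k+1$ stars with $k$ leaves each has $R=\sqrt N$. A clique on $k+1$ nodes together with $k(k+1)/2$ isolated edges has the same degrees and $R\sim N/2$.

### A. Lower bound from randomly chosen joint moves

The pairs of Lucas and Lee cannot be flipped independently, because their avalanches may merge. They also miss most of the contribution of hubs. We instead construct one random equilibrium and show that it is unlikely to equal any given profile.

We use an elementary inequality. Let $\xi_1,\xi_2,\dots$ be binary variables with $\mathbb P(\xi_s=1\mid\xi_1,\dots,\xi_{s-1})\ge p_s$, and let $t_s\in[0,1]$ be constants. Since $1-e^{-t}\ge t/2$ on $[0,1]$,

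$$\mathbb E\exp\Big(-\sum_st_s\xi_s\Big)\le\exp\Big(-\frac12\sum_st_sp_s\Big). \tag{2}$$

**The dynamics.** For a partition $\mathcal V=A\cup B$, let $D$ be the set of adjacent pairs $(i,j)$ with $i\in A$, $j\in B$ and $k_j\le k_i$. We call such $i$ and $j$ *partners*. Under a uniformly random partition, each edge gives a pair in $D$ with probability at least $1/4$. We can therefore fix a partition with

$$\sum_{(i,j)\in D}\frac1{k_ik_j}\ge\frac R4 .$$

The condition on the degrees ensures that

$$\sum_{i:(i,j)\in D}\frac1{k_i}\le1\qquad\text{for each }j\in B. \tag{3}$$

Call $j\in B$ *ready* at $x$ if $x_j=0$ and $\theta_j\le h_j(x)+1/k_j$. For $i\in A$ with $x_i=0$, put

$$h_i^+(x)=h_i(x)+\frac1{k_i}\,\#\{\text{ready partners of }i\}.$$

This quantity is at most 1 and is non-decreasing in $x$.

Declare each agent of $A$ *bold* according to an independent fair coin. Starting from $\vec0$, apply the following moves for as long as possible.

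1. An agent $v$ with $x_v=0$ and $\theta_v\le h_v(x)$ switches to 1.
2. A bold agent $i$ with $x_i=0$ switches to 1 together with a set $S$ of her ready partners, provided that $\theta_i\le h_i(x)+|S|/k_i$.

After every move, all agents playing 1 are best responding. A profile $x$ is terminal exactly when

$$\theta_v>h_v(x)\ \text{ for all }v\text{ with }x_v=0,\qquad \theta_i>h_i^+(x)\ \text{ for all bold }i\text{ with }x_i=0. \tag{4}$$

The process therefore ends in an equilibrium.

This equilibrium, $X$, does not depend on the order of the moves. To see this, let $x\le y$ with $y$ terminal. A move of the first kind from $x$ clearly stays below $y$. For a move of the second kind, the monotonicity of $h_i^+$ forces $y_i=1$. Each $j\in S$ then has $h_j(y)\ge h_j(x)+1/k_j\ge\theta_j$, so $y_j=1$ as well.

Given the coins, whether a profile $x$ can be reached depends only on the thresholds of the agents with $x_i=1$. Condition (4) depends only on the others. Hence, *given the coins and $X=x$, the thresholds of the agents playing 0 have their original product law conditioned on (4).*

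**From unused moves to the number of equilibria.** Let

$$Q(x)=\{i\in A:\ x_i=0,\ \theta_i\le h_i^+(x)\}.$$

This set does not depend on the coins. The event $X=x$ requires that no member of $Q(x)$ is bold, so $\mathbb P(X=x\mid\theta)\le2^{-|Q(x)|}$. By the Cauchy–Schwarz inequality,

$$\frac1{\mathcal N}\le\sum_x\mathbb P(X=x\mid\theta)^2\le\mathbb E\big[2^{-|Q(X)|}\mid\theta\big]. \tag{5}$$

We average the right-hand side in three steps. Let $A_0$ be the set of non-bold agents of $A$ playing 0 in $X$, and let $B_0$ be the set of agents of $B$ playing 0. Let $\xi_j$ indicate that $j$ is ready at $X$.

First, condition on the coins, on $X=x$ and on the thresholds in $B$. The thresholds in $A_0$ are then independent and constrained only by $\theta_i>h_i$. Each $i\in A_0$ belongs to $Q$, independently of the others, with probability at least $\ell(h_i^+-h_i)$. The conditional mean of $2^{-|Q|}$ is thus at most

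$$\exp\Big(-\frac\ell2\sum_{j\in B_0}w_j\xi_j\Big),\qquad w_j=\sum_{i\in A_0:(i,j)\in D}\frac1{k_i}\le1 .$$

Second, condition only on the coins and on $X=x$. The relevant $j\in B_0$ are those with a partner playing 0, and they satisfy $h_j+1/k_j\le1$. By (4), the joint law of their $\xi_j$ is proportional to

$$\prod_j\big[F(h_j+\tfrac1{k_j})-F(h_j)\big]^{\xi_j}\big[1-F(h_j+\tfrac1{k_j})\big]^{1-\xi_j}\prod_{i\text{ bold},\,x_i=0}\big[1-F(h_i^+)\big].$$

Change one $\xi_j$ from 0 to 1. The first product is multiplied by at least $\ell/k_j$. The factor of each bold partner $i$ is multiplied by at least $e^{-\Lambda/k_i}$, so by (3) the last product is multiplied by at least $e^{-\Lambda}$. Since $\ell\le1$, it follows that $\xi_j=1$ has probability at least $\ell e^{-\Lambda}/2k_j$, whatever the other indicators are. Inequality (2) now bounds the conditional mean of $2^{-|Q|}$ by

$$\exp\Big(-\frac{\ell^2e^{-\Lambda}}8\sum_{\substack{(i,j)\in D\\ i\in A_0,\ j\in B_0}}\frac1{k_ik_j}\Big).$$

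Third, $B_0$ contains every $j\in B$ with $\theta_j>1$, and $A_0$ contains every non-bold $i\in A$ with $\theta_i>1$. These events are independent, with probabilities $\eta$ and $\eta/2$. Replace $B_0$ and $A_0$ by these subsets, and apply (2) first to $B$ and then to $A$. This is allowed because the total weight at each node $v$ is at most $r_v\le1$. We obtain

$$\mathbb E\,2^{-|Q(X)|}\le\exp\Big(-\frac{\ell^2e^{-\Lambda}}8\cdot\frac\eta2\cdot\frac\eta4\cdot\frac R4\Big)=e^{-c_0R}.$$

Together with (5), this proves the first inequality of Theorem 1. ∎

### B. Upper bound from sequential prediction

Write $\psi_1=\ln F$ and $\psi_0=\ln(1-F)$. A profile $x$ is an equilibrium with probability

$$\pi(x)=\exp\sum_i\psi_{x_i}(h_i(x)).$$

We compare $\pi$ with a probability distribution by revealing the actions in a random order, as in Radhakrishnan's proof of Brégman's theorem [12]. The index $R$ appears because each agent is revealed at a rate equal to her degree.

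The only property of the Gaussian that we need is

$$\psi_0''\ge-\sigma^{-2},\qquad\psi_1''\ge-\sigma^{-2}\qquad\text{on }\mathbb R. \tag{6}$$

It holds because, for the standard normal distribution function $\Phi$, the function $\Phi(u)e^{u^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{us-s^2/2}ds$ is log-convex.

Let $T_i$ be independent exponential times with rates $k_i$, and put $\tau_i=k_iT_i$. Estimate $h_i$ from the earlier neighbours of $i$, using inverse-probability weights [13]:

$$\hat h_i=\frac12+\frac1{k_i}\sum_{j\in\partial i}\Big(x_j-\frac12\Big)\frac{\mathbb 1[T_j<T_i]}{1-e^{-k_jT_i}}.$$

For fixed $x$ and given $T_i$, this estimate has mean $h_i(x)$ and variance

$$\frac1{4k_i^2}\sum_{j\in\partial i}\frac1{e^{k_jT_i}-1}\le\frac{r_i}{4\tau_i}. \tag{7}$$

Fix $\varepsilon>0$. Put $q_i=1/2$ if $\tau_i<\varepsilon$, and $q_i=\exp\psi_{x_i}(\hat h_i)$ otherwise. Each $q_i$ is a distribution for $x_i$ given the earlier actions. Hence $q_T(x)=\prod_iq_i$ sums to one over $x$, for almost every $T$.

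If $\tau_i<\varepsilon$, then $\psi_{x_i}(h_i)-\ln q_i\le\ln2$. If $\tau_i\ge\varepsilon$, expand $\psi_{x_i}$ around $h_i$. The linear term has conditional mean zero, so (6) and (7) give

$$\mathbb E\big[\psi_{x_i}(h_i)-\ln q_i\mid T_i\big]\le\frac{r_i}{8\sigma^2\tau_i}.$$

Each $\tau_i$ is a standard exponential, and

$$\int_\varepsilon^\infty \frac{e^{-\tau}}{\tau}\,d\tau\le\int_\varepsilon^\infty\frac{d\tau}{\tau(1+\tau)}=\ln\Big(1+\frac1\varepsilon\Big).$$

Summing over $i$, we find for every $x$

$$\ln\pi(x)-\mathbb E_T\ln q_T(x)\le\varepsilon N\ln2+\frac R{4\sigma^2}\ln\Big(1+\frac1\varepsilon\Big).$$

For $\varepsilon=R/(4\sigma^2N)$, the right-hand side equals $\Delta$. Jensen's inequality gives $\pi(x)\le e^\Delta\,\mathbb E_Tq_T(x)$, and summing over $x$ gives $\mathbb E\mathcal N\le e^\Delta$. ∎

## IV. Results for regular graphs

### A. The logarithmic factor

On $K$-regular graphs, Theorem 1 places the entropy between the orders $N/K$ and $(N/K)\ln(2K)$. The mean-field equation $\rho=F(\rho)$ decides whether the larger order occurs.

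Call $(\mu,\sigma)$ *monostable* if this equation has a single solution $\rho$ and $f(\rho)<1$. This is the case whenever $\sigma>1/\sqrt{2\pi}$. For $\mu=1/2$ there are no other monostable parameters.

**Theorem 2.**

*(i) If $(\mu,\sigma)$ is monostable, then on every regular graph*

$$c_0R\le\mathbb E\ln\mathcal N\le\ln2\cdot\mathbb E\sum_i(M_i-m_i)\le CR .$$

*(ii) Otherwise, for every sufficiently large $K$ there is a $K$-regular graph on $4K$ nodes with $\mathbb P(\mathcal N\ge cK^{1/4})\ge c$. Any disjoint union of copies of this graph has $\mathbb E\ln\mathcal N\ge cR\ln(N/R)$.*

Thus the logarithm in Theorem 1 cannot be removed in general. Part (i) also shows that, for monostable parameters, the gap between the maximal and minimal densities has mean of order $1/K$ on every $K$-regular graph. This is the order predicted in [3,5] for random graphs. Part (ii) is proved in Appendix A.

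*Proof of (i).* The first inequality follows from Theorem 1. The second holds because every equilibrium lies between $m$ and $M$. It remains to show that $\mathbb P(m_i\ne M_i)\le C/K$.

We begin with the concentration of the local fields. Monostability and compactness give a constant $\lambda<1$ such that $|F(h)-\rho|\le\lambda|h-\rho|$ on $[0,1]$. Let

$$v_s=\max_{i,\ |Y|\le s}\big\|(\rho-h_i(m^Y))_+\big\|_{L^2}.$$

Fix $Y$ with $|Y|\le s$, and put $y_j=\mathbb 1[\theta_j\le\rho]$ and $\zeta_j=y_j(1-m_j^Y)$. Then

$$\rho-h_i(m^Y)\le\big(\rho-h_i(y)\big)+\frac sK+\frac1K\sum_{j\in\partial i\setminus Y}\zeta_j .$$

The $y_j$ are independent with mean $\rho$, so the first term has $L^2$ norm at most $1/(2\sqrt K)$. For distinct $j,l\notin Y$, apply (1) with $Z=\{j,l\}$:

$$\mathbb E\,\zeta_j\zeta_l=\mathbb E\Big[\big(\rho-F(h_j(m^{Y\cup Z}))\big)_+\big(\rho-F(h_l(m^{Y\cup Z}))\big)_+\Big]\le\lambda^2v_{s+2}^2 .$$

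The last term therefore has norm at most $K^{-1/2}+\lambda v_{s+2}$, and

$$v_s\le\frac{s+2}{\sqrt K}+\lambda v_{s+2}.$$

All $v_s$ are at most 1, so iteration gives $v_s\le C(s+1)/\sqrt K$. The symmetric argument bounds $(h_i(M^Y)-\rho)_+$. Since $m^Y\le M^Y$, for every $\kappa>0$ we have

$$\mathbb P\Big(\big[h_i(m^Y),h_i(M^Y)\big]\not\subseteq[\rho-\kappa,\rho+\kappa]\Big)\le\frac{C(|Y|+1)^2}{\kappa^2K}. \tag{8}$$

Choose $\kappa$ so that $f\le\alpha<1$ on $[\rho-\kappa,\rho+\kappa]$. Let $u_s$ be the maximum of $\mathbb P(m_i^Y\ne M_i^Y)$ over $|Y|\le s$ and $i\notin Y$. By (1) and its symmetric version, this probability equals

$$\mathbb E\big[F(h_i(M^{Y\cup\{i\}}))-F(h_i(m^{Y\cup\{i\}}))\big].$$

Using (8), we get

$$u_s\le\alpha\Big(u_{s+1}+\frac sK\Big)+\frac{C(s+2)^2}K .$$

Iteration gives $u_0\le C/K$. ∎

### B. The limit of large degree

For monostable parameters put $a=f(\rho)$. The prediction of [5,6] is that $\mathbb E\log_2\mathcal N/R\to a^2$ on random regular graphs, when first $N\to\infty$ and then $K\to\infty$.

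To compare with [6], take spins $2x_i-1$, coupling $J/K$, random fields $b_i$ and external field $H$. The states stable under single spin flips are then our equilibria with $\theta_i=\frac12-(b_i+H)/2J$. Equation (62) of [6] gives $\frac12a^2\ln2$ as the coefficient of $1/K$ in their entropy per spin.

**Theorem 3.** *Let $L=1/(\sigma\sqrt{2\pi})\le1/64$, and let $\mathcal G$ be a $K$-regular graph with at most $N$ cycles of length three or four. Then*

$$\Big|\frac{\mathbb E\log_2\mathcal N}R-a^2-(2\log_23-3)\,a^4\Big|\le C_0L^5+o(1).$$

*Here $C_0$ is an absolute constant, and $o(1)\to0$ as $K\to\infty$ at fixed $\mu,\sigma$, uniformly in the graph.*

The proof is in Appendix B. Random $K$-regular graphs satisfy the condition on cycles with probability tending to one as $N\to\infty$. Since $\log_2\mathcal N\le N$, the estimate also holds for the average over that ensemble.

For fixed $\mu$ we have $a/L\to1$ as $\sigma\to\infty$, and $2\log_23-3\approx0.17$ is positive. Hence, for every fixed $\mu$ and all sufficiently large $\sigma$, the coefficient of $1/K$ is strictly larger than predicted in [6].

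The correction comes from paths on four nodes. Two adjacent pairs, each able to switch jointly, may be constrained so that one can switch only if the other does. The path then has three equilibria, which a count of independent binary choices cannot produce. There are about $NK^3/2$ such paths, each with weight of order $(a/K)^4$, so their contribution remains of order $N/K$ at large degree.

## V. Conclusions

For independent Gaussian thresholds, the index $R$ fixes the entropy of Nash equilibria on every network, up to constants and a factor $\ln(N/R)$. What produces many equilibria is the presence of links between agents who both have few other neighbours. On regular graphs, the extra logarithm is possible exactly outside the monostable region. At strong disorder, the known estimate $2^{a^2R}$ gives the first term of the large-degree expansion, but higher terms do not vanish.

The constants in Theorem 1 are not optimised, and the two bounds are far apart when $\sigma$ is small. Theorem 2 covers regular graphs only, and Theorem 3 requires strong disorder. The sign of the correction suggests a further question, which we have not settled: does $\mathbb E\log_2\mathcal N\ge\ell^2R$ hold on every network?

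## Appendix A: Regular graphs with a nearly marginal mean-field solution

We prove Theorem 2(ii). Throughout, $K$ is large, $|\cdot|$ is the Euclidean norm, and $F$ and $f$ act on vectors coordinatewise.

### 1. Choice of the graph

Let

$$P_\gamma=\begin{pmatrix}1-\gamma&\gamma&0&0\\1-\gamma&0&\gamma&0\\0&\gamma&0&1-\gamma\\0&0&\gamma&1-\gamma\end{pmatrix}.$$

When $\gamma K$ is an integer strictly between 0 and $K$, take eight independent sets $V_p^\pm$, $p=1,\dots,4$, of respective sizes $(1-\gamma)K,\gamma K,\gamma K,(1-\gamma)K$. Join $V_p^+$ completely to $V_q^-$ whenever $(P_\gamma)_{pq}>0$. The eight blocks form a cycle, and the graph is $K$-regular with $N=4K$ and $R=2$.

For $z\in[0,1]^4$, let $\mathrm{rad}(z,\gamma)$ be the spectral radius of $\mathrm{diag}(f(P_\gamma z))P_\gamma$. We claim that there are $\gamma\in[c,1-c]$ with $\gamma K$ an integer, $z\in[0,1]^4$ and $\delta\in\{K^{-1/4},K^{-1/3}\}$ such that

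$$|F(P_\gamma z)-z|\le\frac C{\sqrt K},\qquad|P_\gamma z-\mu\vec1|\le C\delta^2\sqrt K,\qquad\mathrm{rad}(z,\gamma)=1-\delta+O(1/K). \tag{A1}$$

Rounding $\gamma$ to a multiple of $1/K$ preserves (A1), so we may ignore integrality.

*Suppose first that some solution of $\rho=F(\rho)$ has $f(\rho)=1$.* Take $\gamma=1/2$ and $z=h\vec1$, where $h$ is a nearest point to $\rho$ with $f(h)=1-\delta$. Then $\mathrm{rad}(z,\gamma)=1-\delta$ and $|F(h)-h|\le\delta|h-\rho|$. If $\rho\ne\mu$, then $|h-\rho|\le C\delta$, and $\delta=K^{-1/4}$ gives (A1). If $\rho=\mu$, then $|h-\rho|\le C\sqrt\delta$, and $\delta=K^{-1/3}$ gives (A1).

*Suppose now that no solution has slope one.* Since $F(0)>0$ and $F(1)<1$, the least and greatest solutions $\rho_-$ and $\rho_+$ both have slope less than one. They are distinct, because the parameters are not monostable. Take $\delta=K^{-1/4}$ and consider the equation $z=F(P_\gamma z)$.

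Wherever $\mathrm{rad}<1$, the implicit function theorem makes a solution locally unique and smooth in $\gamma$. At $\gamma=0$, the vector $(\rho_+,\rho_+,\rho_-,\rho_-)$ is a solution with radius $\max f(\rho_\pm)<1$. Continue it in $\gamma$ for as long as $\mathrm{rad}\le1-\delta$. Its derivative is bounded on this set, so the continuation can end only at radius $1-\delta$ or at $\gamma=1$. The vector $z$ never becomes constant, since constant solutions persist for all $\gamma$ and local uniqueness applies.

At $\gamma=1$ we have $z_2=F(z_3)$ and $z_3=F(z_2)$. Since $F$ is increasing, $z_2=z_3$, so all solutions are constant. Consequently, non-constant solutions with $\mathrm{rad}\le1$ cannot accumulate at $\gamma=1$. Their limit would be some $\rho\vec1$ with $f(\rho)\le1$, hence with $f(\rho)<1$, contradicting local uniqueness.

The continuation therefore ends at radius exactly $1-\delta$, at a value of $\gamma$ bounded away from 1. This value is also bounded away from 0, by continuity at $\gamma=0$. This proves (A1).

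### 2. First moment

Index the eight blocks by $\beta$, with sizes $n_\beta\asymp K$. For $X\in\mathbb R^8$, let $h_\beta(X)$ be $1/K$ times the sum of the coordinates of $X$ on the two blocks adjacent to $\beta$. Put

$$G_\beta(X)=n_\beta F(h_\beta(X)).$$

Let $X^*$ have coordinate $|V_p^\pm|z_p$ on $V_p^\pm$, and let $J$ be the Jacobian of $G$ at $X^*$. By (A1), $|G(X^*)-X^*|\le C\sqrt K$.

The matrix $J$ is diagonally similar to the bipartite double of $\mathrm{diag}(f(P_\gamma z))P_\gamma$, so its spectral radius is $1-\delta+O(1/K)$. It is irreducible, and its nonzero entries lie between two positive constants. Its right and left Perron vectors $v$ and $u$, normalised by $|v|=1$ and $u\cdot v=1$, therefore have entries between two positive constants.

Consider the ball $|X-X^*|\le\varepsilon\sqrt K/\delta$. On this ball each field changes by at most $2\varepsilon/(\delta\sqrt K)$. By (A1) and $\delta^3K\ge1$, the value of $\ln f$ changes by at most $C(\varepsilon^2+\varepsilon)\delta$. Fix $\varepsilon$ so small that this is at most $\delta/4$. On the ball, the Jacobian of $G$ then lies entrywise between $e^{-\delta/4}J$ and $\tilde J=e^{\delta/4}J$. The spectral radius $\tilde\lambda$ of $\tilde J$ is at most $1-\delta/2$. The ball has radius $o(K)$, so $X_\beta$ and $n_\beta-X_\beta$ are at least $cK$ there.

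Let $\mathcal W$ be the set of integer points within distance $\sqrt K$ of the segment

$$\{X^*+sv:\ |s|\le\varepsilon\sqrt K/2\delta\}.$$

It lies in the ball, and $|\mathcal W|\ge cK^4/\delta$. For $X\in\mathcal W$,

$$|G(X)-X|\le|G(X^*)-X^*|+|(J-I)(X-X^*)|+C\delta|X-X^*|\le C\sqrt K .$$

Let $E_X$ be the event that, in each block $\beta$, exactly $X_\beta$ thresholds are at most $h_\beta(X)$. On this event there is an equilibrium with block counts $X$. Hence $Z=\sum_{X\in\mathcal W}\mathbb 1[E_X]$ is at most $\mathcal N$. The local limit theorem for the binomial distribution gives $\mathbb P(E_X)\asymp K^{-4}$, so

$$\mathbb EZ\ge c|\mathcal W|K^{-4}\ge c/\delta . \tag{A2}$$

### 3. Second moment

Write $\mathrm{Po}(\lambda;d)=e^{-\lambda}\lambda^d/d!$. Take distinct $X,X'\in\mathcal W$, and put $d_\beta=|X_\beta-X'_\beta|$ and $t=\sum_\beta d_\beta$.

If $E_X\cap E_{X'}$ is nonempty, it prescribes the numbers of thresholds of block $\beta$ in the three intervals cut out by the two fields. The middle interval contains $d_\beta$ thresholds, and each outer interval contains at least $cK$. A trinomial probability is a product of three Poisson probabilities divided by $\mathrm{Po}(n_\beta;n_\beta)$. Therefore

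$$\mathbb P(E_X\cap E_{X'})\le CK^{-4}\prod_\beta\mathrm{Po}(\lambda_\beta;d_\beta),\qquad\lambda_\beta=|G_\beta(X)-G_\beta(X')|\le(\tilde Jd)_\beta .$$

For $d\ge1$, Stirling's formula and $\ln s\le s-1-(1-s)^2/2$ on $(0,1]$ give

$$\mathrm{Po}(\lambda;d)\le(1+d)^{-1/2}e^{-(d-\lambda)_+^2/2d}.$$

With $g=d-\tilde Jd$, the product is thus at most

$$\prod_\beta(1+d_\beta)^{-1/2}\,e^{-|g_+|^2/2t}. \tag{A3}$$

Since $u\cdot g=(1-\tilde\lambda)\,u\cdot d>0$, we have $|g_+|\ge c|g|$. Write $d=sv+w$ with $u\cdot w=0$, so that $s\asymp t$. The Perron root is simple and $\tilde J$ ranges in a compact family of irreducible matrices of radius at most 1. Hence $I-\tilde J$ is uniformly invertible on $u^\perp$. From $g=s(1-\tilde\lambda)v+(I-\tilde J)w$ we obtain

$$|g|\ge c(\delta t+|w|).$$

If $|w|$ is less than a small constant times $t$, all $d_\beta$ are at least $ct$. Otherwise $e^{-c|w|^2/t}\le Ct^{-4}$. In both cases, after decreasing $c$, (A3) is at most

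$$Ct^{-4}\exp\big(-c\delta^2t-c|w|^2/t\big).$$

For fixed $t$, the vector $d$ ranges over a seven-dimensional lattice. Also, $|w|$ is at least a constant times the distance from $d$ to the multiple of $v$ with coordinate sum $t$. The sum of $e^{-c|w|^2/t}$ over these $d$ is therefore at most $Ct^{7/2}$.

Given $X$, each $d$ corresponds to at most $2^8$ points $X'$. Including the diagonal terms and using (A2),

$$\mathbb EZ^2\le C|\mathcal W|K^{-4}\Big(1+\sum_{t\ge1}t^{-1/2}e^{-c\delta^2t}\Big)\le\frac{C|\mathcal W|K^{-4}}\delta\le C(\mathbb EZ)^2 .$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge c/\delta)\ge c$, and $1/\delta\ge K^{1/4}$. Hence $\mathbb E\ln\mathcal N\ge c\ln K$. Both $\ln\mathcal N$ and $R$ are additive over disjoint copies, and $N/R=2K$. ∎

## Appendix B: Expansion of the entropy in local patterns

We prove Theorem 3. Note that $L=\max f<1$, so the parameters are monostable. In this appendix $C$ is an absolute constant.

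### 1. Decomposition

Let $d_Y(i)$ be the number of neighbours of $i$ in $Y$. A *pattern* is a pair $(Y,t)$, where $Y$ induces a connected subgraph and $t$ is an integer vector with $1\le t_i\le d_Y(i)$ for $i\in Y$. Let $n(Y,t)$ be the number of sets $Z\subseteq Y$ such that

$$i\in Z\iff d_Z(i)\ge t_i\qquad\text{for all }i\in Y .$$

A *subpattern* is a restriction of $(Y,t)$ that is itself a pattern. Define $\phi$ recursively by requiring that $\log_2n(Y,t)$ is the sum of $\phi$ over all subpatterns, including $(Y,t)$ itself.

An agent with $m_i=0$ needs $t_i^*=\lceil K\theta_i\rceil-Kh_i(m)\ge1$ further neighbours playing 1 in order to switch. We say that $(Y,t)$ *occurs* if $m$ vanishes on $Y$ and $t=t^*$ on $Y$. Let $U$ be the union of the node sets of all occurring patterns.

Each connected component $T$ of $U$ carries an occurring pattern, and each occurring pattern is a subpattern of exactly one of these. An agent $i\notin U$ with $m_i=0$ has $d_U(i)<t_i^*$, since otherwise she would form an occurring pattern with the adjacent components. Moreover, for any equilibrium $x$, each component of the support of $x-m$ carries an occurring pattern. It follows that $\mathcal N=\prod_Tn(T,t^*)$.

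For $|T|\le4$, the sum of $\phi$ over the subpatterns of $T$ with at most four nodes equals $\log_2n(T,t^*)$. For larger $T$, both quantities are at most $C|T|^4$ in absolute value. Therefore

$$\Big|\log_2\mathcal N-\sum_{\substack{(Y,t)\text{ occurs}\\|Y|\le4}}\phi(Y,t)\Big|\le C\sum_{\substack{(Y,t)\text{ occurs}\\|Y|\ge5}}|Y|^4 . \tag{B1}$$

By (1), a pattern occurs with probability

$$\mathbb E\prod_{i\in Y}\Big[F\Big(h_i(m^Y)+\frac{t_i}K\Big)-F\Big(h_i(m^Y)+\frac{t_i-1}K\Big)\Big]\le\Big(\frac LK\Big)^{|Y|}. \tag{B2}$$

By (8), this probability is $(1+o(1))(a/K)^{|Y|}$, uniformly over patterns with $|Y|\le4$.

### 2. Large patterns

A connected set $Y$ of size $s$ carries $\prod_{i\in Y}d_Y(i)$ patterns. This is also the number of maps that send each node of $Y$ to a neighbour in $Y$. Following an idea of Alon [14], we compare such maps with spanning trees.

Delete one arc from the cycle in each component of the map, and extend the remaining forest to a spanning tree of $Y$. The map can be recovered from the tree, the forest and the deleted arcs. Given the tree, there are at most $2^s$ forests. A component of size $b$ allows at most $b^2\le4^b$ deleted arcs. So there are at most $8^s$ maps for each spanning tree.

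Depth-first traversal shows that $\mathcal G$ has at most $N(4K)^{s-1}$ subtrees with $s$ nodes. Thus

$$\#\{\text{patterns of size }s\}\le8^sN(4K)^{s-1}. \tag{B3}$$

By (B2) and (B3), the expected number of occurring patterns of size $s$ is at most $(32L)^sR$. Since $L\le1/64$, the right-hand side of (B1) has mean at most $CL^5R$.

### 3. Small patterns

By (B3), replacing the probabilities of patterns with $|Y|\le4$ by $(a/K)^{|Y|}$ causes a total error $o(R)$.

Connected sets containing a cycle number $O(N)$ at size three and $O(NK)$ at size four. They contribute $O(N/K^3)=o(R)$. The remaining sets induce trees, for which direct enumeration gives the following values. Leaves always have $t_i=1$.

| Tree | $t$ | $n$ | $\phi$ |
|---|---|---|---|
| edge | $(1,1)$ | 2 | $1$ |
| path on three nodes | $(1,1,1)$ | 2 | $-1$ |
| | $(1,2,1)$ | 2 | $1$ |
| star with three leaves | centre 1 | 2 | $1$ |
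| | centre 2 | 2 | $-2$ |
| | centre 3 | 2 | $1$ |
| path on four nodes | $(1,1,1,1)$ | 2 | $0$ |
| | $(1,2,2,1)$ | 2 | $1$ |
| | $(1,1,2,1)$ and $(1,2,1,1)$ | 3 | $\log_23-2$ each |

For example, the pattern $(1,1,2,1)$ has the three solutions $0000$, $1100$ and $1111$. Its proper subpatterns are the first edge and the last three nodes, each with $\phi=1$.

The sums of $\phi$ over $t$ for the four trees are $1$, $0$, $0$ and $2\log_23-3$. There are $NK/2$ edges and $(1+o(1))NK^3/2$ induced paths on four nodes. Taking expectations in (B1) gives

$$\mathbb E\log_2\mathcal N=\frac N{2K}\Big[a^2+(2\log_23-3)\,a^4+O(L^5)+o(1)\Big],$$

with an absolute constant in the term $O(L^5)$. ∎
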